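# OPTIMAL RATES OF ESTIMATION FOR NOWHERE DIFFERENTIABLE DENSITIES OF WEIERSTRASS AND TAKAGI TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a density $f$ equals $\sum_k g_k(b_kx)$ on an interval, where the $g_k$ are unknown periodic functions with $r$ derivatives, whose norms decrease fast enough. Such a density can be nowhere differentiable. We study the mean square error of estimators of $f$, based on $n$ observations, at each point of the middle half of the interval. Assume first that the $r$-th derivatives have absolutely convergent Fourier series. If the frequencies $b_k$ are known, a linear kernel estimator attains the classical rate $n^{-2r/(2r+1)}$, whatever they are. If they are unknown, a kernel chosen from the data satisfies an oracle inequality that requires no separation between frequencies. For norms $O(2^{-\alpha k})$ and unknown frequencies $O(2^k)$, with $0<\alpha<r$, the minimax risk is of exact order $n^{-2r/(2r+1)}(\log n)^{2(r-\alpha)/(2r+1)}$. If the $g_k$ and their $r$-th derivatives are only assumed to be uniformly $O(2^{-\alpha k})$, the arithmetic of the frequencies matters. Dyadic frequencies give the classical rate. For almost every sequence with the same growth, the minimax risk is larger by a factor between $e^{c\sqrt{\log n}}$ and $e^{C\sqrt{\log n}}$.

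*Key words and phrases:* Kernel density estimation, mean square error, minimax rate, oracle inequality, Weierstrass function, Takagi function, finite differences.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with a common density $f$ on the line, and the estimator

$$\hat f(x)=\frac1n\sum_{i=1}^n K_n(x-X_i). \tag{1.1}$$

The customary choice is $K_n(t)=h^{-1}K(t/h)$, with a bandwidth $h$ and a kernel $K$ of order $r$. If $f$ has $r$ bounded derivatives, a suitable $h$ gives a mean square error (MSE) of order $n^{-2r/(2r+1)}$, and this rate is minimax (Parzen (1962), Farrell (1972)).

Karunamuni and Mehra (1991) argued that differentiability is an idealization, and asked whether the rate can be kept without it. They replaced derivatives by finite differences and obtained the rate at the corners of the triangular and double exponential densities. Their motivating examples also include a fractal density, but the class over which their bounds are uniform contains only Lipschitz functions. The following densities lie outside it.

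*Example 1.1.* Let $\phi(t)$ be the distance from $t$ to the nearest integer, and let $f(x)=\sum_{k\ge1}2^{1-k}\phi(2^kx)$ for $|x|\le1$. This is Takagi's function and, up to normalization, Example 1.2 of Karunamuni and Mehra (1991).

*Example 1.2.* Let $\phi$ have period 1, let $|\lambda|<1<b$, and suppose that

$$f(x)=c+\sum_{k\ge0}\lambda^k\phi(b^kx+\theta_k),\qquad |x|\le 1.$$

With zero phases the series solves the two-scale equation $W(x)=\phi(x)+\lambda W(bx)$ (see Barnsley et al. (2016)). If, further, $\phi$ is a cosine and $\lambda=b^{-\alpha}$ with $0<\alpha\le1$, it is nowhere differentiable (Hardy (1916)).

*Example 1.3.* Replace $b^k$ by $2^{k^2}$ in Example 1.2. For a cosine $\phi$ and $\lambda\ne0$, the density satisfies no Hölder condition.

No bandwidth gives the classical rate for such densities. Take the cosine series of Example 1.2 with an integer $b$, and any compactly supported $K$. Smoothing removes at least half of every Fourier coefficient whose frequency exceeds a fixed multiple of $1/h$. The largest bias is therefore at least a multiple of $h^\alpha$, which leads only to the rate $n^{-2\alpha/(2\alpha+1)}$. Patschkowski and Rohde (2019) use Weierstrass's function as an example of such a bias bound on every subinterval.

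We show that the classical rate can nevertheless be recovered, exactly or up to a slowly growing factor, once $K_n$ is not required to be a dilate of a fixed function. Our model is

$$f(x)=\sum_{k\ge0}g_k(b_kx),\qquad x\in I=[-1,1]. \tag{1.2}$$

The *waveforms* $g_k$ are unknown real continuous functions of period 1, which need not be related to one another. The *frequencies* $b_k$ are positive real numbers. A smooth non-periodic term is included by taking $b_0=1/4$. Nothing is assumed outside $I$, and the representation need not be unique. We estimate $f$ at the points of $J=[-1/2,1/2]$.

Two lines of earlier work are close to ours.

The first treats a fixed number of periodic components with unknown, identifiable periods (Golubev (1988), Hall et al. (2000), Hall and Yin (2003), Castillo et al. (2006)). A finite sum of smooth components is smooth, so roughness does not arise there. In (1.2) the number of relevant components grows with $n$, and their harmonics may be arbitrarily close.

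The second treats sums of $s$ exponentials with unrelated unknown frequencies (Goldenshluger and Nemirovski (1997), Harchaoui et al. (2015), Ostrovskii (2024)). It needs no separation, and from it we take the idea of a reproducing filter with small norm. At a single point, however, $s$ unrelated frequencies cost at least $s^2/n$, as in the estimation of the sum of a sparse vector (Cai and Low (2004)). Balancing this against a squared bias $s^{-2r}$ gives only $n^{-r/(r+1)}$. To reach the classical exponent, the cost of the search must be paid once for each component rather than once for each harmonic.

Section 2 states the results and Section 3 proves them. Section 4 returns to the examples.

## 2. Main results

Write $e_\xi(t)=e^{2\pi i\xi t}$ and $\mathcal FK(\xi)=\int Ke_{-\xi}$. For a waveform $g$ with Fourier coefficients $c_j(g)$, put

$$\|g\|_r=\sum_j(1+|j|)^r|c_j(g)|,\qquad \tau_N(g)=\sum_{|j|\ge N}|c_j(g)|\le(1+N)^{-r}\|g\|_r. \tag{2.1}$$

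Finiteness of $\|g\|_r$ is the periodic form of Parzen's (1962) smoothness condition. Let $R(\hat f,f,x)=E(\hat f(x)-f(x))^2$, and assume $n\ge3$. The letters $c,C$ denote positive constants that do not depend on $n$, on $x$, or on the member of the class considered.

Let $\Lambda$ be a finite set of reals with $\Lambda=-\Lambda$. Choose an orthonormal basis $\varphi_1,\dots,\varphi_d$ of the span of $\{e_\xi:\xi\in\Lambda\}$ in $L^2[0,1/2]$, so that $d=\#\Lambda$. Extend these functions by zero and define

$$K_\Lambda(t)=2\sum_{i=1}^d\int\varphi_i(y+t)\overline{\varphi_i(y)}\,dy. \tag{2.2}$$

Denote by $\hat f_\Lambda$ the estimator (1.1) with kernel $K_\Lambda$.

**THEOREM 2.1.** *Let $r>0$, and let $a_k\ge0$ satisfy $S=\sum a_k^{1/(r+1)}<\infty$. Put $L=\sum a_k$. Given any frequencies $b_k$ and any $h>0$, let*

$$N_k=\lfloor a_k^{1/(r+1)}/h\rfloor,\qquad \Lambda=\{jb_k:\ k\ge0,\ |j|<N_k\}.$$

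*Then every density of the form* (1.2) *with these frequencies and $\|g_k\|_r\le a_k$ satisfies, for all $x\in J$,*

$$|E\hat f_\Lambda(x)-f(x)|\le Sh^r,\qquad \operatorname{Var}\hat f_\Lambda(x)\le \frac{4LS}{nh}. \tag{2.3}$$

*In particular, $h=n^{-1/(2r+1)}$ gives an MSE of order $n^{-2r/(2r+1)}$.*

*Remark 2.1.* The bounds (2.3) do not involve the frequencies. The modulus of continuity of $f$ can therefore be arbitrarily poor.

When the frequencies are unknown we select $\Lambda$ from the data, by a comparison of the kind introduced by Goldenshluger and Lepski (2008, 2011). A *model* is a finite set $M$ of pairs $(\beta,N)$, where $\beta$ is a positive multiple of $n^{-2}$ and $N\in\{1,\dots,n\}$. Fix a finite symmetric set $\Lambda_0$, empty unless stated otherwise, and put

$$\Lambda_M=\Lambda_0\cup\{j\beta:(\beta,N)\in M,\ |j|<N\},\qquad p(M)=\sum_{(\beta,N)\in M}\Big(\frac{N\log(n+\beta)}n\Big)^{1/2}.$$

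Abbreviate $\hat f_{\Lambda_M}$ to $\hat f_M$. Given $L>0$, let $\kappa=1000(1+L)$. Among the finitely many models with $p(M)\le1$, let $\hat M$ minimize

$$\Gamma(M)=\max_{p(M')\le1}\big\{|\hat f_{M\cup M'}(x)-\hat f_M(x)|-\kappa p(M')\big\}+\kappa p(M). \tag{2.4}$$

Let $\tilde f(x)$ be the point of $[0,L]$ nearest to $\hat f_{\hat M}(x)$.

**THEOREM 2.2.** *There is a constant $C$, depending only on $L$, with the following property. For every density $f$, every representation* (1.2) *of it with $\sum\|g_k\|_0\le L$, and every $x\in J$,*

$$R(\tilde f,f,x)^{1/2}\le C\sum_{k\ge0}\ \min_{N=0,1,\dots}\Big\{\tau_N(g_k)+\Big(\frac{N\log(n+b_k)}n\Big)^{1/2}\Big\}+\frac Cn. \tag{2.5}$$

**COROLLARY 2.1.** *Suppose in addition that, for some $r>0$,*

$$\sum_k\{\|g_k\|_r\log^r(2+b_k)\}^{1/(2r+1)}\le S.$$

*Then $\sup_{x\in J}R(\tilde f,f,x)\le C(1+S)^2(\log n/n)^{2r/(2r+1)}$.*

*Remark 2.2.* Apart from the logarithm, the $k$-th term in (2.5) is the usual error bound for the $k$-th component observed alone with its period known. The estimator uses only $L$. The rate in Corollary 2.1 is the familiar pointwise rate for smooth functions of unknown order, for which the logarithm is unavoidable (Lepski (1990), Brown and Low (1996)).

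The next theorem shows that the errors of the components do add up, and gives the exact cost of not knowing the frequencies. Let $\mathcal W$ be the class of densities of the form (1.2) with $\|g_k\|_r\le a_k$ and $0<b_k\le B_k$ for all $k$.

**THEOREM 2.3.** *Let $r>0$, $a_k>0$, $\sum a_k<\infty$ and $2\le B_0\le B_1\le\cdots$. Suppose that, for some $q>1$ and all large $k$,*

$$B_{k+1}\ge qB_k,\qquad a_{k+1}B_{k+1}^r\ge q\,a_kB_k^r. \tag{2.6}$$

*Put $H_k=\min\{B_k,\log(n+B_k)\}$ and*

$$\Psi_n=\sum_{k\ge0}\min\big\{a_k,\ a_k^{1/(2r+1)}(H_k/n)^{r/(2r+1)}\big\}. \tag{2.7}$$

*Then, for all large $n$ and all $x\in J$,*

$$c\Psi_n^2\le\inf_{\hat f}\sup_{f\in\mathcal W}R(\hat f,f,x)\le C\Psi_n^2,$$

*where the infimum is over all estimators. The upper bound is attained by $\tilde f$ with a suitable $\Lambda_0$.*

The second condition in (2.6) says that the bounds on the $r$-th derivatives of the terms of (1.2) grow geometrically. This is the rough case.

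**COROLLARY 2.2.** *Let $a_k=a_0B^{-\alpha k}$ and $B_k=B_0B^k$, with $B>1$, $B_0\ge2$ and $0<\alpha<r$. Then the minimax MSE over $\mathcal W$ at each point of $J$ is of exact order*

$$n^{-2r/(2r+1)}(\log n)^{2(r-\alpha)/(2r+1)}.$$

Thus the Hölder exponent $\alpha$, which sets the power of $n$ for the customary estimator, affects only a logarithm in the minimax risk.

Finally we weaken Parzen's condition to the finite difference condition of Karunamuni and Mehra (1991), imposed now on the waveforms. For an integer $r\ge1$ let $\Delta_\eta^r$ be the $r$-th power of the operator $g\mapsto\{g(\cdot+\eta)-g\}/\eta$. Fix $L>0$ and $0<\alpha<r$. For a sequence $\mathbf b=(b_k)$ with $b_0=1/4$, let $\mathcal T(\mathbf b)$ be the class of densities (1.2) with these frequencies and

$$|g_k|\le L2^{-\alpha k},\qquad |\Delta^r_\eta g_k|\le L2^{-\alpha k}\quad\text{for all }\eta>0. \tag{2.8}$$

The second bound means that $g_k^{(r-1)}$ is Lipschitz, with $|g_k^{(r)}|\le L2^{-\alpha k}$ almost everywhere.

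**THEOREM 2.4.** (i) *If $b_k=2^k$ for $k\ge1$, the minimax MSE over $\mathcal T(\mathbf b)$ is of exact order $n^{-2r/(2r+1)}$, uniformly in $x\in J$. This remains true if the differences in* (2.8) *are required to be bounded only within $[0,1/2]$ and within $[1/2,1]$, so that the waveforms may have corners.*

(ii) *Let the $b_k$, $k\ge1$, be independent and uniform on $[2^{k-1},2^k]$. There are constants $c,C$ and an estimator $\bar f$, none depending on $\mathbf b$, such that for almost every $\mathbf b$, all large $n$ and all $x\in J$,*

$$e^{c\sqrt{\log n}}\,n^{-\frac{2r}{2r+1}}\le\inf_{\hat f}\sup_{f\in\mathcal T(\mathbf b)}R(\hat f,f,x)\le\sup_{f\in\mathcal T(\mathbf b)}R(\bar f,f,x)\le e^{C\sqrt{\log n}}\,n^{-\frac{2r}{2r+1}}. \tag{2.9}$$

*The infimum includes estimators that know $\mathbf b$.*

*Remark 2.3.* The loss in (2.9) exceeds every power of $\log n$, and Theorem 2.1 shows that it is absent under Parzen's condition. It is also absent from the integrated MSE when $\mathbf b$ is known. Indeed, by Jackson's theorem, the orthogonal series estimator on $I$ with the frequencies $\Lambda$ of Theorem 2.1 has integrated MSE $O(h^{2r}+1/(nh))$.

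## 3. Proofs of theorems

We use three classical facts.

* *Bernstein's inequality.* If $Y_1,\dots,Y_n$ are i.i.d. with $|Y_1|\le u$ and $EY_1^2\le v$, their mean differs from $EY_1$ by more than $(2vt/n)^{1/2}+ut/n$ with probability at most $2e^{-t}$.
* *Jackson's theorem.* A function of period 1 with $|g^{(r)}|\le A$ is uniformly within $C_rAN^{-r}$ of a trigonometric polynomial of degree $N$.
* *The de la Vallée Poussin kernel* $V_N$ has period 1 and $\int_0^1|V_N|\le3$. Its Fourier coefficients lie in $[0,1]$, equal 1 for $|j|\le N$, and vanish for $|j|\ge2N$.

For the last two see Zygmund (1959). We begin with the properties of (2.2). The function (3.1) below is the one that underlies the MUSIC method of frequency estimation (Schmidt (1986)).

**LEMMA 3.1.** *Let $\Lambda\subset\Lambda'$ be finite and symmetric. The kernel $K_\Lambda$ is real, even and continuous, and vanishes off $J$. Moreover:*

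(i) $0\le\mathcal FK_\Lambda\le\mathcal FK_{\Lambda'}\le1$;

(ii) $1-\mathcal FK_\Lambda(\xi)\le\pi^2(\xi-\xi')^2$ *for every* $\xi'\in\Lambda$;

(iii) *both $\sup|K_{\Lambda'}-K_\Lambda|$ and $\int(K_{\Lambda'}-K_\Lambda)^2$ are at most $2\,\#(\Lambda'\setminus\Lambda)$;*

(iv) *if $\Lambda$ contains the integers of $[-2N,2N]$, then $1-\mathcal FK_\Lambda(\xi)\le C_rN^{-r}$ for $|\xi|\le N$.*

PROOF. Continuity and the support are clear from (2.2). Let $\Pi$ be the orthogonal projection of $L^2[0,1/2]$ onto the span of the $\varphi_i$. Since $\|e_\xi\|^2=1/2$,

$$\mathcal FK_\Lambda(\xi)=2\sum_i|\mathcal F\varphi_i(\xi)|^2=2\|\Pi e_\xi\|^2=1-2\|e_\xi-\Pi e_\xi\|^2. \tag{3.1}$$

This gives (i). The span is closed under conjugation, so (3.1) is even in $\xi$, and $K_\Lambda$ is real and even. Part (ii) follows from $|e_\xi-e_{\xi'}|\le\pi|\xi-\xi'|$ on $[0,1/2]$.

By Plancherel's theorem, $\int\mathcal FK_\Lambda=2\#\Lambda$. Hence $\mathcal F(K_{\Lambda'}-K_\Lambda)$ takes values in $[0,1]$ and has integral $2\#(\Lambda'\setminus\Lambda)$. Fourier inversion and Plancherel's theorem give (iii).

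For (iv), take a smooth $\chi$ that is supported in $(-1/4,3/4)$ and equals 1 on $[0,1/2]$. The Fourier coefficients of $\chi e_\xi$ on $[-1/4,3/4]$ are $\mathcal F\chi(j-\xi)$. Truncation at $|j|\le2N$ therefore approximates $e_\xi$ on $[0,1/2]$ with an error that decreases faster than any power of $N$. □

Let $\sum\|g_k\|_0\le L$ in (1.2), so that $f\le L$ on $I$. For $x\in J$, termwise integration gives

$$E\hat f_\Lambda(x)=\sum_{k,j}c_j(g_k)\,\mathcal FK_\Lambda(jb_k)\,e_{jb_k}(x).$$

Put $T(\Lambda)=\sum_{k,j}|c_j(g_k)|\{1-\mathcal FK_\Lambda(jb_k)\}$. By Lemma 3.1, for $\Lambda\subset\Lambda'$,

$$|E\hat f_{\Lambda'}(x)-f(x)|\le T(\Lambda),\quad |E\hat f_{\Lambda'}(x)-E\hat f_\Lambda(x)|\le T(\Lambda),\quad \operatorname{Var}\hat f_\Lambda(x)\le\frac{2L\#\Lambda}n. \tag{3.2}$$

Fix $x\in J$, and write $Z_M=\hat f_M(x)-E\hat f_M(x)$.

**LEMMA 3.2.** *If $f\le L$ on $I$, then with probability at least $1-4n^{-2}$,*

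$$|Z_M-Z_\emptyset|\le\kappa p(M)\qquad\text{for all models with }p(M)\le2.$$

PROOF. Let $H(M)=\sum_{(\beta,N)\in M}\log(n+\beta)$. The sum of $(n+\beta)^{-4}$ over all pairs $(\beta,N)$ is at most $n^3\int_0^\infty(n+t)^{-4}dt=1/3$. Hence $\sum_Me^{-4H(M)}\le e^{1/3}<2$.

For $M'\subset M''$ put

$$y(M',M'')=\Big(\frac{H(M'')}{n}\sum_{(\beta,N)\in M''\setminus M'}N\Big)^{1/2}.$$

By Lemma 3.1(iii) and Bernstein's inequality with $t=7H(M'')$,

$$|Z_{M''}-Z_{M'}|\le8L^{1/2}y(M',M'')+28\,y(M',M'')^2, \tag{3.3}$$

except with probability at most $2e^{-7H(M'')}$. A non-empty $M''$ has $H(M'')\ge\log n$ and has at most $e^{H(M'')}$ subsets. So (3.3) holds for all nested pairs with probability at least $1-4n^{-2}$.

Now let $p(M)\le2$. Order the pairs $(\beta_l,N_l)$ of $M$ so that the ratios $\rho_l=N_l/\log(n+\beta_l)$ do not increase. Put $u_l=\sum_{l'\le l}\log(n+\beta_{l'})$. Let $\rho(u)=\rho_l$ on $(u_{l-1},u_l]$, and $\rho(u)=0$ for $u>H(M)$. Then $\rho$ is non-increasing and $\int_0^\infty(\rho/n)^{1/2}=p(M)$.

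Let $M_i$ consist of the pairs with $u_l\le2^i$, so that $M_0$ is empty. Each pair in $M_i\setminus M_{i-1}$ has $\rho_l\le\rho(2^{i-1})$, and $H(M_i)\le2^i$. Therefore

$$y(M_{i-1},M_i)\le2^i\Big(\frac{\rho(2^{i-1})}n\Big)^{1/2}\le4\int_{2^{i-2}}^{2^{i-1}}\Big(\frac{\rho(u)}n\Big)^{1/2}du.$$

These numbers have sum at most $4p(M)\le8$. Adding (3.3) over $i$ gives $|Z_M-Z_\emptyset|\le(32L^{1/2}+896)p(M)\le\kappa p(M)$. □

The lower bounds rest on a simple form of the inequality of Brown and Low (1996).

**LEMMA 3.3.** *Let $f_0$ be a fixed member and $f_1$ a random member of a class of densities, with $f_1(x)-f_0(x)=\delta$ non-random. Suppose that the likelihood ratio of $Ef_1^{\otimes n}$ to $f_0^{\otimes n}$ has second moment at most $A$ under $f_0^{\otimes n}$. Then the minimax MSE at $x$ is at least $\delta^2/(1+A^{1/2})^2$.*

PROOF. Let an estimator have MSE at most $R$ on the class. Take expectations under the mixture in $|\delta|\le|\hat f(x)-f_1(x)|+|\hat f(x)-f_0(x)|$. The Cauchy–Schwarz inequality gives $|\delta|\le R^{1/2}+(AR)^{1/2}$. □

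PROOF OF THEOREM 2.1. We have $\#\Lambda\le2S/h$. By Lemma 3.1(i), (ii) and (2.1),

$$T(\Lambda)\le\sum_k a_k(1+N_k)^{-r}\le h^r\sum_ka_k^{1/(r+1)}.$$

Now apply (3.2). □

PROOF OF THEOREM 2.2. We allow any $\Lambda_0$, for later use. Work on the event of Lemma 3.2, and let $p(M)\le1$. If $p(M')\le1$, then $|Z_{M\cup M'}-Z_M|\le2\kappa p(M)+\kappa p(M')$. Together with (3.2), this gives

$$\Gamma(\hat M)\le\Gamma(M)\le T(\Lambda_M)+3\kappa p(M).$$

By (2.4), (3.2) and Lemma 3.2,

$$|\hat f_{\hat M}(x)-\hat f_{\hat M\cup M}(x)|\le\Gamma(\hat M)-\kappa p(\hat M)+\kappa p(M),$$

$$|\hat f_{\hat M\cup M}(x)-f(x)|\le|Z_\emptyset|+T(\Lambda_M)+\kappa p(\hat M)+\kappa p(M).$$

Add these two bounds. Off the event, the error of $\tilde f$ is at most $L$. Thus

$$R(\tilde f,f,x)^{1/2}\le(2L\#\Lambda_0/n)^{1/2}+2T(\Lambda_M)+5\kappa p(M)+2L/n. \tag{3.4}$$

Since $\kappa\ge L$, this also holds when $p(M)>1$.

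Let $N_k$ be the least minimizer of the $k$-th term of (2.5). Since $\|g_k\|_0\to0$, only finitely many $N_k$ are non-zero. We may assume that all $N_k\le n$, for otherwise (2.5) is trivial. Round $b_k$ up to a multiple $\beta_k$ of $n^{-2}$, and let $M=\{(\beta_k,N_k):N_k\ge1\}$.

By Lemma 3.1(ii), the $k$-th component contributes at most

$$\tau_{N_k}(g_k)+\pi^2n^{-2}\|g_k\|_0 \tag{3.5}$$

to $T(\Lambda_M)$. Also $\log(n+\beta_k)\le2\log(n+b_k)$. So (3.4) with $\Lambda_0=\emptyset$ gives (2.5). □

PROOF OF COROLLARY 2.1. For $a,H>0$, the choice $N=\lfloor(na^2/H)^{1/(2r+1)}\rfloor$ gives

$$a(1+N)^{-r}+(NH/n)^{1/2}\le2\min\{a,\ a^{1/(2r+1)}(H/n)^{r/(2r+1)}\}. \tag{3.6}$$

Use this in (2.5), and note that $\log(n+b)\le C\log n\,\log(2+b)$. □

PROOF OF THEOREM 2.3. Let $\psi_k$ be the $k$-th term of (2.7). Let $k_0$ be the last index with $B_{k_0}\le\log n$, and put $A=a_{k_0}B_{k_0}^r$. Then $k_0\to\infty$, and $1\le A\le C(\log n)^r$ for large $n$. In particular $a_{k_0}\ge(\log n)^{-r}$. It follows from (2.6) that

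$$\psi_{k_0}=A^{1/(2r+1)}n^{-r/(2r+1)},\qquad\sum_{k\le k_0}\psi_k\le C\psi_{k_0},\qquad\sum_{k\le k_0}a_kB_k^r\le CA. \tag{3.7}$$

*Upper bound.* Take $L=\sum a_k$ and $N=\lceil(nA^2)^{1/(2r+1)}\rceil$, and let $\Lambda_0$ be the set of integers in $[-2N,2N]$. The first term of (3.4) is then $O(\psi_{k_0})$.

For $k\le k_0$, use Lemma 3.1(iv) when $|j|b_k\le N$ and (2.1) otherwise. Whatever $M$ is, these components contribute to $T(\Lambda_M)$ at most

$$\sum_{k\le k_0}\{Ca_kN^{-r}+a_k(B_k/N)^r\}\le CAN^{-r}\le C\psi_{k_0}.$$

For $k>k_0$ we have $\log(n+B_k)\le2H_k$. Form $M$ from these components as in the proof of Theorem 2.2, with $N_k=\lfloor(na_k^2/H_k)^{1/(2r+1)}\rfloor$. By (3.5) and (3.6), they contribute $O(\sum_{k>k_0}\psi_k+n^{-2})$ to the right side of (3.4). This proves the upper bound.

*Lower bound.* Now put $N_k=\lceil(na_k^2/H_k)^{1/(2r+1)}\rceil$. Up to a factor of at most 2, the product $N_kB_k$ equals

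$$\max\big\{B_k,\ [\,n(a_kB_k^r)^2B_k/H_k\,]^{1/(2r+1)}\big\}.$$

The ratio $B_k/H_k$ is at least 1 and does not decrease in $k$. So by (2.6) there is an integer $D$, independent of $n$, such that for $k\ge k_0$,

$$N_{k+D}B_{k+D}\ge8N_kB_k,\qquad N_kB_k\ge c(n+B_k)^{1/(2r+1)}. \tag{3.8}$$

By (3.7), some residue class $\mathcal K$ modulo $D$ in $\{k\ge k_0\}$ has $\sum_{k\in\mathcal K}\psi_k\ge c\Psi_n$.

Let $\epsilon>0$ be a small constant. Take independent $b_k$, uniform on $[B_k/2,B_k]$, and define

$$u(t)=\epsilon\sum_{k\in\mathcal K}a_kN_k^{-r-1}\sum_{N_k\le j<2N_k}\cos2\pi jb_k(t-x).$$

For small $\epsilon$ we have $|u|\le1$, and the waveform of the $k$-th term has norm $\|\cdot\|_r\le2^r\epsilon a_k\le a_k$. The value $u(x)=\epsilon\sum_{\mathcal K}a_kN_k^{-r}$ is non-random and at least $c\Psi_n$.

The density $v(t)=2\sin^2(\pi t/2)/(\pi t)^2$ exceeds $1/5$ on $I$, and $\mathcal Fv(\xi)=(1-2|\xi|)_+$. Hence $v(1+u)$ is also a density. Put $c_*=\min(a_0,1/5)$, and transform an observation $Y$ as follows. If $Y\in I$, keep it with probability $c_*/v(Y)$. In all other cases replace it by an independent uniform variable on $[2,3]$.

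This operation turns $v$ and $v(1+u)$ into densities $f_0,f_1\in\mathcal W$, which equal $c_*$ and $c_*(1+u)$ on $I$. By Jensen's inequality it does not increase the second moment of a likelihood ratio. By Lemma 3.3, it suffices to bound

$$E\Big(1+\int vuu'\Big)^n\le E\exp\Big(n\Big|\int vuu'\Big|\Big), \tag{3.9}$$

where $u'$ is an independent copy of $u$, with frequencies $b_k'$.

Two of the cosines are orthogonal with respect to $v$ unless their frequencies differ by less than $1/2$. By (3.8) this requires equal indices $k$. Put

$$Q_k=N_k^{-1}\#\{(j,j'):\ N_k\le j,j'<2N_k,\ |jb_k-j'b_k'|<1/2\}.$$

The $Q_k$ are independent. They lie in $[0,1]$, because $b_k'\ge1$. Since $na_k^2N_k^{-2r-1}\le H_k$, the right side of (3.9) is at most $\prod_{\mathcal K}Ee^{\epsilon^2H_kQ_k}$.

Drop the index $k$. Given $b'$ and $j$, the variable $jb$ is uniform on an interval of length at least $b'/2$. It lies within $1/2$ of a multiple of $b'$ with probability at most $C/B$. Thus $EQ\le C/B$.

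Let $\theta=b/b'$. By Dirichlet's theorem there is a reduced fraction $p/d$ with $1\le d\le N$ and $|\theta-p/d|\le1/(dN)$; take the least such $d$. For $d$ consecutive values of $j$, the points $j\theta$ lie, modulo 1, within $1/d$ of the successive points of an equally spaced set of $d$ points, in some order. At most $2d/B+3$ of them are within $1/B$ of an integer. At most $2N/d$ such blocks cover the range of $j$, so

$$Q\le4/B+6/d.$$

Given $b'$, the variable $\theta$ lies in $[1/2,2]$ and has density at most 2. Hence $P(d<H)\le8H/N$.

If $d\ge H$, then $HQ\le10$, and so $e^{\epsilon^2HQ}-1\le CHQ$. If $d<H$, use $e^{\epsilon^2HQ}-1\le Qe^{\epsilon^2H}$. This gives

$$Ee^{\epsilon^2HQ}-1\le\frac{CH}B+Ce^{\epsilon^2H}\min\Big\{\frac1B,\frac HN\Big\}\le\frac{CH}B+\frac{CHe^{\epsilon^2H}}{(BN)^{1/2}}.$$

The sum $\sum_{k\ge k_0}H_k/B_k$ is bounded, because $H_{k_0}=B_{k_0}$ and the later $B_k$ exceed $\log n$ and grow geometrically. If $\epsilon^2\le1/(8r+4)$, then by (3.8) the last term is at most $C(n+B_k)^{-1/(8r+4)}\log(n+B_k)$. These terms also have bounded sum. So (3.9) is bounded, as required. □

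PROOF OF COROLLARY 2.2. Here $B_{k_0}$ is of order $\log n$, so $\psi_{k_0}$ is of order $(\log n)^{(r-\alpha)/(2r+1)}n^{-r/(2r+1)}$. For $i\ge0$ we have $H_{k_0+i}\le C(1+i)\log n$, and therefore $\psi_{k_0+i}\le C(1+i)B^{-\alpha i/(2r+1)}\psi_{k_0}$. With (3.7), this shows that $\Psi_n$ has the order of $\psi_{k_0}$. □

PROOF OF THEOREM 2.4. *Upper bound in* (i). Let $P_j$ be the orthogonal projection onto functions that are polynomials of degree less than $r$ on each half-open dyadic interval of length $2^{-j}$. Put $D_j=P_{j+1}-P_j$. The kernels $P_j(x,y)$ and $D_j(x,y)$ are bounded by $C2^j$, and vanish unless $x$ and $y$ lie in the same such interval.

Write $G_k=g_k(b_k\,\cdot)$. For $k<j$ the corners of $G_k$ are endpoints of these intervals. Taylor's formula therefore gives

$$|G_k-P_jG_k|\le C2^{-\alpha k}\min\{1,2^{r(k-j)}\},\qquad |f-P_jf|\le C2^{-\alpha j}\ \text{ on }[-1,1). \tag{3.10}$$

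For $1\le l\le j$, estimate $D_jf(x)$ by an average over translates:

$$U_{j,l}=\frac1n\sum_{i=1}^n2^{1-l}\sum_{0\le t<2^{l-1}}D_j(x+t2^{-l},X_i).$$

Its variance is at most $C2^{j-l}/n$. For $k\ge l$ the function $D_jG_k$ has period $2^{-l}$, so it contributes no bias. By (3.10), the indices $k<l$ contribute at most $C2^{(r-\alpha)l-rj}$.

Choose $2^{j_0}$ of order $n^{1/(2r+1)}$, and put $\gamma=\alpha/r$. For integers $0\le s\le(j_0-1)/\gamma$, let $l_s=1+s+\lfloor\gamma s\rfloor$, so that $l_s\le j_0+s$. Consider the estimator

$$\frac1n\sum_iP_{j_0}(x,X_i)+\sum_sU_{j_0+s,\,l_s}.$$

The $s$-th term has bias at most $C2^{-rj_0-\alpha\gamma s}$ and standard deviation at most $C(2^{j_0-\gamma s}/n)^{1/2}$. Both bounds are geometric in $s$. By (3.10), the omitted levels contribute $O(2^{-rj_0})$. The MSE is thus $O(2^{-2rj_0}+2^{j_0}/n)$, which is the stated rate.

*Lower bounds.* We show that the class contains a bump $2^m$ times higher than a smooth class would allow. Fix an integer $D\ge1/(r-\alpha)$. For $m\ge1$ put $p_i=1/b_{Dm+i}$, $1\le i\le m$, and define

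$$\mu_i=\frac12\sum_{l\in\mathbb Z:\ |lp_i|\le2^i}\delta_{lp_i},\qquad\nu_i=\delta_0-\mu_i.$$

Every atom of these measures has mass $\pm1/2$. By telescoping,

$$\delta_0=\nu_1*\cdots*\nu_m+\sum_{i=1}^m\nu_1*\cdots*\nu_{i-1}*\mu_i. \tag{3.11}$$

There are at most $2^{Cm^2}$ non-zero integer vectors with all $|l_i|\le2^{(D+2)m+1}$. The $p_i$ are independent, with densities at most $2^{(D+1)m+1}$. So for each such vector, $P(|\sum l_ip_i|\le t)\le2^{(D+1)m+2}t$. By the Borel–Cantelli lemma there is a constant $C_1$ such that, almost surely for all large $m$, all these sums exceed $2^{-C_1m^2}$ in modulus. The atoms arising in any one term of (3.11) are then distinct and at least this far apart.

Take $m=\lfloor c_1\sqrt{\log n}\rfloor$, and define $h$ by $n4^mh^{2r+1}=1$. For small $c_1$ and large $n$ we have $2h<2^{-C_1m^2}$. Let $\zeta$ be smooth and supported in $[-1,1]$, with $\zeta(0)=1$ and $\int\zeta=0$. Put

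$$u(t)=\epsilon2^mh^r\zeta((t-x)/h),$$

and convolve (3.11) with $u$. Within each term the translates of $u$ have disjoint supports.

The first term has coefficients $\pm2^{-m}$, so its derivatives of orders $0,\dots,r$ are bounded by $C\epsilon$. Multiply it by a fixed smooth function that equals 1 on $I$ and is supported in $(-2,2)$. The product extends to a function of period 4 with the same kind of bounds.

For the $i$-th summand, note that $\nu_1*\cdots*\nu_{i-1}*u$ vanishes outside $|t|\le2^i-1$. On $I$, its convolution with $\mu_i$ therefore agrees with its convolution with $\frac12\sum_{l\in\mathbb Z}\delta_{lp_i}$. So the summand has the form $g_k(b_kt)$ on $I$, with $k=Dm+i$. As $I$ contains a full period,

$$|g_k|\le C\epsilon2^mh^r,\qquad|g_k^{(r)}|\le C\epsilon2^mb_k^{-r}\le C\epsilon2^{-\alpha k}.$$

For small $\epsilon$ and large $n$, these bounds imply (2.8).

Let $f_0$ be a density equal to $\min(L/2,1/4)$ on $I$. We have shown that $f_0$ and $f_0+u$ both belong to $\mathcal T(\mathbf b)$. Since $\int u^2=O(1/n)$, Lemma 3.3 bounds the minimax MSE below by

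$$c\,u(x)^2=c\,\epsilon^22^{2m/(2r+1)}n^{-2r/(2r+1)}.$$

This is the first inequality of (2.9). Taking $m=0$, which needs no assumption on $b_1,b_2,\dots$, gives the lower bound in (i).

*Upper bound in* (ii). We use inclusion and exclusion, truncated as in Brun's sieve. Put

$$N=\lceil n^{1/(2r+1)}\rceil,\quad m=\lceil(r/\alpha)\log_2N\rceil,\quad k_1=\lceil\sqrt{\log n}\,\rceil,\quad W=m+16\log_2n.$$

Let $\mathcal K=\{k:k_1<k\le m\}$, and write $\omega(S)=\sum_{k\in S}k$ for $S\subset\mathcal K$. A *candidate* is a vector $\beta=(\beta_k)_{k\in\mathcal K}$ of multiples of $1/n$ with $\beta_k\in[2^{k-1},2^k]$. For real $\xi$ define

$$S_\xi=\{k\in\mathcal K:\ |\xi-j\beta_k|\le2^{k/2}\text{ for some }1\le|j|\le2N\}.$$

Call $\beta$ *admissible* if $\omega(S_\xi)\le W$ for all $\xi=j\beta_l$ with $l\in\mathcal K$ and $1\le|j|\le N$.

Let $\beta^*$ be obtained by rounding $\mathbf b$. If $k\in S_{j\beta_l^*}$, then $|jb_l-j'b_k|\le2^{k/2+1}$ for some $j'\ne0$. Given $b_l$, the latter events are independent for $k\ne l$. Each has probability at most $C2^{-k/2}$. Indeed, the possible values of $|j'|$ lie in an interval of the form $[y,8y]$, and each confines $b_k$ to an interval of length $2^{k/2+2}/|j'|$. It follows that

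$$E\,2^{\omega(S_{j\beta_l^*}\setminus\{l\})/4}\le\prod_k(1+C2^{-k/4})\le C.$$

By Markov's inequality, $\beta^*$ is inadmissible with probability at most $CNmn^{-4}$. So almost surely $\beta^*$ is admissible for all large $n$.

Let $w$ be the $m$-fold convolution of the uniform density on $|t|\le1/(16m^2)$. Then $w\le8m^2$ and $|\mathcal Fw(\xi)|\le(3m^2/|\xi|)^m$. For an admissible $\beta$, let $w_k$ be the convolution of $w$ with the uniform density on $|t|\le1/(2\beta_k)$, and set

$$\sigma_k(t)=w_k(t)\{V_N(\beta_kt)-1\}.$$

For large $n$ this function vanishes outside $|t|\le1/(8m)$, and $|\sigma_k|\le Cm^2N$. For any continuous $P$ of period 1 we have $\int w_k(t)P(\beta_kt)dt=\int_0^1P$. This identity and the decay of $\mathcal Fw$ give, for large $n$,

$$\int|\sigma_k|\le4,\qquad\mathcal F\sigma_k(j\beta_k)=1\ \ (1\le|j|\le N),\qquad|\mathcal F\sigma_k(\xi)|\le n^{-2}\ \ (k\notin S_\xi). \tag{3.12}$$

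Let $\sigma_S$ be the convolution of the $\sigma_k$ with $k\in S$, and let $\sigma_\emptyset=\delta_0$. Define

$$\nu_\beta=\sum_{S\subset\mathcal K,\ \omega(S)\le W}(-1)^{\#S}\sigma_S.$$

This measure is supported in $|t|\le1/8$. With $z=2/\sqrt W$, its total variation is at most

$$\sum_{\omega(S)\le W}4^{\#S}\le e^{zW}\prod_{k\ge1}(1+4e^{-zk})\le e^{zW+4/z}=e^{4\sqrt W}=:\Theta.$$

Let $\xi=j\beta_l$ with $l\in\mathcal K$ and $1\le|j|\le N$. By admissibility, every subset of $S_\xi$ occurs in $\nu_\beta$. Together these subsets contribute $\prod_{k\in S_\xi}\{1-\mathcal F\sigma_k(\xi)\}$ to $\mathcal F\nu_\beta(\xi)$, and this product is zero because of the factor $k=l$. Every other $S$ contains an index outside $S_\xi$. By (3.12),

$$|\mathcal F\nu_\beta(j\beta_l)|\le\Theta n^{-2}. \tag{3.13}$$

Let $K$ be bounded and supported in $I$, with integral 1 and vanishing moments of orders $1,\dots,r-1$. For admissible $\beta,\beta'$, define a kernel $K_{\beta\beta'}$ by

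$$\delta_0-K_{\beta\beta'}=\{\delta_0-NK(N\,\cdot)\}*\nu_\beta*\nu_{\beta'}.$$

It is a function supported in $J$, symmetric in $\beta$ and $\beta'$, with $\int|K_{\beta\beta'}|\le C\Theta^2$ and $|K_{\beta\beta'}|\le C\Theta^2m^2N$. Let $\hat f_{\beta\beta'}$ be the corresponding estimator (1.1).

By Jackson's theorem we can write $f=F_1+F_2+F_3$ on $I$, where:

* $F_1$ is a constant plus the terms with $k\le k_1$, so that $|F_1^{(r)}|\le C2^{rk_1}$;
* $F_2$ is a combination of the $e_{j\beta_l^*}$ with $l\in\mathcal K$ and $1\le|j|\le N$, whose coefficients have moduli summing to at most $CN$;
* $|F_3|\le C(N^{-r}+n^{-1}+2^{-\alpha m})\le CN^{-r}$.

The three terms in the last bound come from polynomial approximation, from rounding, and from the indices $k>m$. Treat $F_1$ by Taylor's formula, $F_2$ by (3.13), and $F_3$ by total variation. For every admissible $\beta'$, the bias of $\hat f_{\beta^*\beta'}(x)$ is then at most $C\Theta^22^{rk_1}N^{-r}$.

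There are at most $e^{C(\log n)^2}$ candidates. So by Bernstein's inequality, $\Omega=\max_{\beta'}|\hat f_{\beta^*\beta'}(x)-f(x)|$ satisfies

$$E\Omega^2\le C\Theta^4\{2^{2rk_1}N^{-2r}+m^2(\log n)^4N/n\}\le e^{C\sqrt{\log n}}\,n^{-2r/(2r+1)}.$$

Finally let $\hat\beta$ minimize $\max_{\beta'}|\hat f_{\beta\beta'}(x)-\hat f_{\beta\beta}(x)|$, with both vectors admissible, and put $\bar f(x)=\hat f_{\hat\beta\hat\beta}(x)$. If no candidate is admissible, put $\bar f=0$. The criterion is at most $2\Omega$ at $\beta^*$. Hence

$$|\bar f(x)-f(x)|\le|\hat f_{\hat\beta\hat\beta}(x)-\hat f_{\hat\beta\beta^*}(x)|+\Omega\le3\Omega,$$

which proves the last inequality of (2.9). □

## 4. Concluding remarks

*Example 1.1 (continued).* The waveforms are linear on each half of their period. Theorem 2.4(i) applies with $\alpha=1$ and every $r\ge2$. The rate $n^{-2r/(2r+1)}$ is thus attained for Takagi's density uniformly on $J$. It is attained uniformly over a class that also allows a different unknown waveform at every scale.

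*Example 1.2 (continued).* Let $\|\phi\|_r<\infty$, and let $L\ge|c|+\|\phi\|_0/(1-|\lambda|)$. Corollary 2.1 gives the rate $(\log n/n)^{2r/(2r+1)}$ with $\phi$, $\lambda$, $b$, the phases and $r$ all unknown. If $b$, $r$ and bounds on $|\lambda|$ and $\|\phi\|_r$ are known, Theorem 2.1 removes the logarithm. For a cosine $\phi$, take $N=2$ in the first $O(\log n)$ terms of (2.5) and $N=0$ in the rest. The MSE for Weierstrass's function is then $O((\log n)^3/n)$.

*Example 1.3 (continued).* Corollary 2.1 again applies when $\|\phi\|_r<\infty$, since $\log b_k$ grows only like $k^2$. Theorem 2.3 shows how far such results extend beyond Hölder continuity. Let $a_k=(k+1)^{-\gamma}$ and $B_k=2^{k+1}$. For $\gamma>3r+1$, the minimax MSE is $n^{-2r/(2r+1)}$ up to a logarithmic factor. For $1<\gamma<3r+1$, the sum (2.7) is governed by indices of order $n^{1/(2\gamma+1)}$, and the minimax MSE has the slower exact order $n^{-2(\gamma-1)/(2\gamma+1)}$.

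Some questions are not settled here. The estimators of Theorems 2.1 and 2.4(i) are linear and explicit, but those for unknown frequencies use an exhaustive search, and we give no efficient algorithm. The constants $c$ and $C$ in (2.9) are not matched. We also do not know whether the upper bound in (2.9) holds for every frequency sequence of that growth, rather than for almost every one.
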